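# A Short Proof of Existence and Consistency for Trimmed Principal Component Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trimmed principal component subspace is an affine subspace of dimension $d$ in $\mathbb R^p$ that best fits a distribution after a proportion $\alpha\in(0,1)$ of its mass has been discarded. Croux, García-Escudero, Gordaliza, Ruwet and San Martín proved that such a subspace always exists. They also proved strong consistency of its sample version when the distribution is absolutely continuous and the population solution is unique. We give a short proof of both results. The trimmed criterion is written as an integral of tail probabilities, so that no trimming set has to be followed along a sequence. Absolute continuity turns out to be unnecessary, and uniqueness is needed only to single out the limit. The same formula gives an elementary proof of uniqueness for strictly unimodal elliptical distributions whose $d$th and $(d+1)$th eigenvalues differ.

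*Keywords:* Affine subspaces, Consistency, Principal components, Robustness, Trimming

*MSC:* 62F35, 62H25

## 1. Introduction

Classical principal component analysis fits an affine subspace to the data by least squares, and one remote observation can spoil the fit. A remedy in the spirit of Rousseeuw (1984) is to fit only the observations that agree best with the subspace. For a sample $x_1,\dots,x_n\in\mathbb R^p$, this leads to the problem

$$
\min_{h\in\mathcal A_d}\ \min_{\#J\ge n-\lfloor n\alpha\rfloor}\ \frac1{\#J}\sum_{i\in J}\|x_i-\mathrm{Pr}_h(x_i)\|^2. \tag{1}
$$

Here $J\subset\{1,\dots,n\}$, $\mathcal A_d$ is the set of $d$-dimensional affine subspaces, and $\mathrm{Pr}_h$ is the orthogonal projection on $h$.

Maronna (2005) gave an algorithm for (1), and Croux et al. (2017) developed its theory. Their central result is that the population problem has a solution for every distribution, and that the sample solutions converge to it almost surely if it is unique and the distribution is absolutely continuous. We refer to their paper as [C]. All numbering and comparisons are to its preprint version, where this result is Theorems 1–3.

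The proof in [C] adapts the one for trimmed $k$-means in Cuesta-Albertos, Gordaliza and Matrán (1997). It identifies the best trimming set as a strip around the subspace and then follows subspaces, radii and trimming functions along subsequences. This is done once for existence and again for continuity. Trimming functions jump at the boundary of the strip, which is why absolute continuity is assumed for the latter. The same assumption appears in the consistency theorems for the related methods of Brécheteau, Fischer and Levrard (2021) and Trapote-Reglero, García-Escudero and Mayo-Íscar (2026).

In this paper the trimming function is eliminated before any limit is taken. If $D$ is the squared distance to a subspace, the trimmed criterion of that subspace equals

$$
\frac1{1-\alpha}\int_0^\infty \big(P(D>t)-\alpha\big)_+\,dt .
$$

The integrand is at most one and vanishes for large $t$, so bounded convergence shows that the criterion is jointly continuous in the subspace, the distribution and $\alpha$. The formula also shows that distant subspaces are far from optimal. Existence and consistency then take a few lines each. Radii and strip boundaries play no part in the limits, the Skorohod representation is not used, and no result of [C] is assumed.

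The ingredients have a history. The formula is a form of the familiar expression of a trimmed mean as an integral of quantiles. That expression is used for expected shortfall by Acerbi and Tasche (2002) and for the distance to a measure by Chazal, Cohen-Steiner and Mérigot (2011). Weak continuity of trimmed L-functionals on the line is classical (Huber, 1981, Chapter 3). Closest in viewpoint are Maurer et al. (2021), who treat trimmed subspace fitting as the minimization of an L-statistic and obtain uniform bounds for compactly supported distributions. You and Liu (2026) prove consistency for a regression criterion of this type, assuming that the estimators stay in a compact set. Our contribution is to combine these ideas into a complete short proof of the theorems of [C], under weaker hypotheses.

Section 2 states the problem and three lemmas. Existence is treated in Section 3, consistency in Section 4 and elliptical distributions in Section 5. Section 6 concludes. The proofs are collected in the Appendix.

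## 2. Notation and preliminary results

Throughout, $1\le d<p$, all trimming levels lie in $(0,1)$, and $P,P_n$ are Borel probability measures on $\mathbb R^p$. We write $P_n\to P$ for weak convergence and $u_+=\max(u,0)$.

We identify $h\in\mathcal A_d$ with the pair $(Q,b)$, where $Q$ is the orthogonal projection matrix whose kernel is the direction space of $h$, and $b$ is the point of $h$ nearest to the origin. Then

$$
D_h(x):=\|x-\mathrm{Pr}_h(x)\|^2=\|Qx-b\|^2 .
$$

Convergence of subspaces means convergence of these pairs. The admissible pairs are described by the closed conditions $Q=Q'=Q^2$, $\operatorname{trace}Q=p-d$ and $Qb=b$, and the matrices $Q$ are bounded. Hence every sequence with $b_n$ bounded has a convergent subsequence in $\mathcal A_d$.

If $h_n\to h$, the distances $\|b_n\|$ to the origin converge. Moreover, applying $I-Q_n$ and then the Gram–Schmidt process to an orthonormal basis of $\ker Q$ gives convergent unit spanning vectors. Thus $h_n\to h$ also in the sense used in [C].

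Following Gordaliza (1991), let $\mathcal T_{\alpha-}(P)$ be the set of measurable functions $\tau:\mathbb R^p\to[0,1]$ with $\int\tau\,dP\ge1-\alpha$.

PROBLEM STATEMENT: Find $h\in\mathcal A_d$ and $\tau\in\mathcal T_{\alpha-}(P)$ attaining

$$
V_\alpha(P):=\inf_{h\in\mathcal A_d}V_\alpha(h,P),\qquad\text{where}\quad V_\alpha(h,P):=\inf_{\tau\in\mathcal T_{\alpha-}(P)}\frac{\int\tau D_h\,dP}{\int\tau\,dP}. \tag{2}
$$

The minimizers of $V_\alpha(\cdot,P)$ are the *trimmed principal component subspaces* of $P$, and $H_\alpha(P)$ denotes the set of them. The first lemma solves the inner problem.

**Lemma 1.** *For every $P$, $h$ and $\alpha$, the infimum defining $V_\alpha(h,P)$ is finite and attained, and*

$$
V_\alpha(h,P)=\frac1{1-\alpha}\int_0^\infty\big(P(D_h>t)-\alpha\big)_+\,dt. \tag{3}
$$

The other two lemmas are read off from (3).

**Lemma 2.** *If $P_n\to P$, $\alpha_n\to\alpha$ and $h_n\to h$, then $V_{\alpha_n}(h_n,P_n)\to V_\alpha(h,P)$.*

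**Lemma 3.** *If $P_n\to P$, $\alpha_n\to\alpha$ and $V_{\alpha_n}(h_n,P_n)$ is bounded, then $\{h_n\}$ has a convergent subsequence.*

## 3. Existence

Lemmas 2 and 3, with $P$ and $\alpha$ held fixed, say that $V_\alpha(\cdot,P)$ is continuous and has compact sublevel sets. It therefore has a minimum.

**Theorem 1 (Existence).** *For every probability measure $P$ on $\mathbb R^p$, every $\alpha\in(0,1)$ and every $1\le d<p$, problem (2) has a solution $(h_0,\tau_0)$.*

The description of the solutions in Corollaries 1 and 2 of [C] is not needed below, but it follows from the case of equality in Lemma 1.

**Corollary 1.** *Let $(h_0,\tau_0)$ solve (2), and let $s$ be the smallest $t\ge0$ with $P(D_{h_0}>t)\le\alpha$.*

(a) *We have $I_{\{D_{h_0}<s\}}\le\tau_0\le I_{\{D_{h_0}\le s\}}$, $P$-a.e. Both inequalities are equalities $P$-a.e. if $P$ is absolutely continuous.*

(b) *If $P$ has finite second moments, $h_0$ is an ordinary principal component subspace of the probability measure proportional to $\tau_0\,dP$.*

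## 4. Consistency

We first let the distribution and the trimming level vary.

**Theorem 2 (Continuity).** *Let $P_n\to P$ weakly, $\alpha_n\to\alpha\in(0,1)$ and $h_n\in H_{\alpha_n}(P_n)$. Then:*

(a) *$V_{\alpha_n}(P_n)\to V_\alpha(P)$.*

(b) *Every subsequence of $\{h_n\}$ has a further subsequence converging to an element of $H_\alpha(P)$.*

(c) *If $H_\alpha(P)=\{h_0\}$, then $h_n\to h_0$.*

Almost sure convergence of random vectors implies weak convergence of their laws. Hence this statement contains both Theorem 2 and Corollary 3 of [C].

Now let $P_n^\omega$ be the empirical measure of $X_1(\omega),\dots,X_n(\omega)$. There are two versions of the sample problem. One is (2) for $P_n^\omega$ at level $\alpha$, which may retain a fraction of an observation. The other is (1).

The second is also a case of (2). Put $k=\lfloor n\alpha\rfloor$, take $n$ large enough that $k\ge1$, and let $D_{(1)}\le\dots\le D_{(n)}$ be the ordered values of $D_h$ on the sample. Then

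$$
\big(P_n^\omega(D_h>t)-k/n\big)_+=\tfrac1n\,\#\{i\le n-k: D_{(i)}>t\}.
$$

By (3), $V_{k/n}(h,P_n^\omega)$ is the mean of $D_{(1)},\dots,D_{(n-k)}$, which is the inner minimum in (1). So the two versions correspond to $\alpha_n=\alpha$ and $\alpha_n=\lfloor n\alpha\rfloor/n$, and the next theorem covers both.

**Theorem 3 (Consistency).** *Let $X_1,X_2,\dots$ be independent with an arbitrary common distribution $P$, and let $\alpha_n\to\alpha\in(0,1)$. For almost every $\omega$, and for every choice of $h_n^\omega\in H_{\alpha_n}(P_n^\omega)$:*

(a) *$V_{\alpha_n}(P_n^\omega)\to V_\alpha(P)$.*

(b) *Every subsequence of $\{h_n^\omega\}$ has a further subsequence converging to an element of $H_\alpha(P)$.*

(c) *If $H_\alpha(P)=\{h_0\}$, then $h_n^\omega\to h_0$.*

Theorem 3 of [C] consists of (a) and (c) for $\alpha_n=\alpha$, when $P$ is absolutely continuous and has a unique solution.

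## 5. Uniqueness for elliptical distributions

It remains to check the hypothesis of Theorem 3(c) at the standard model. Suppose that $P$ has density

$$
f(x)=|\Sigma|^{-1/2}\,g\big((x-\mu)'\Sigma^{-1}(x-\mu)\big), \tag{4}
$$

with $g$ positive and strictly decreasing. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_p$. The following is Theorem 4 of [C].

**Theorem 4 (Uniqueness).** *Assume (4) and $\lambda_d>\lambda_{d+1}$, and put $h_0=\mu+\operatorname{span}(v_1,\dots,v_d)$. Then $H_\alpha(P)=\{h_0\}$ for every $\alpha\in(0,1)$. If $P$ has finite second moments, $h_0$ is also its ordinary principal component subspace.*

By (3), it is enough to compare the tail probabilities of $D_h$ and $D_{h_0}$. The idea that the principal subspace of an elliptical law is stochastically optimal is found in Boente, Salibián-Barrera and Tyler (2014), and the effect of a translation is an instance of the inequality of Anderson (1955). The Appendix proves directly the strict comparison that is needed.

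## 6. Conclusions

For $\alpha\in(0,1)$, existence, continuity and consistency of trimmed principal component subspaces all follow from formula (3). The difficulties at the boundary of the optimal strip come from following the trimming function, and they disappear when only the value of the criterion is followed. As a result, the optimal value is estimated consistently at every distribution, and the subspace at every distribution for which it is unique. The results of [C] on influence functions, breakdown and efficiency are separate matters and have not been considered here.

## Appendix A. Proofs

Lemmas 1–3 and Theorems 1–3 use elementary integration and the following textbook facts (see Billingsley, 1999, for (F1) and (F2), and Dudley, 2002, Theorem 11.4.1, for (F3)).

- **(F1)** If $X_n\to X$ in distribution, $c_n\to c$ are constant vectors and $\phi$ is continuous, then $\phi(c_n,X_n)\to\phi(c,X)$ in distribution.
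- **(F2)** If $P_n\to P$ and $B$ is open, then $\liminf_n P_n(B)\ge P(B)$.
- **(F3)** The empirical measures of an i.i.d. sequence with law $P$ converge weakly to $P$ almost surely.

**Proof of Lemma 1.** Write $D=D_h$. Multiplying $\tau$ by $(1-\alpha)/\int\tau\,dP\le1$ does not change the ratio in (2), so we may assume $\int\tau\,dP=1-\alpha$. The trimmed mass $\int(1-\tau)\,dP$ is then $\alpha$, and hence

$$
\int_{\{D>t\}}\tau\,dP\ \ge\ \big(P(D>t)-\alpha\big)_+\qquad\text{for all }t\ge0. \tag{A.1}
$$

By Tonelli's theorem, the integral of the left side over $t\ge0$ is $\int\tau D\,dP$. This proves "$\ge$" in (3).

Let $s<\infty$ be the smallest $t\ge0$ with $P(D>t)\le\alpha$. Then $P(D<s)\le1-\alpha\le P(D\le s)$, so $\tau=I_{\{D<s\}}+c\,I_{\{D=s\}}$ has integral $1-\alpha$ for some $c\in[0,1]$. For this $\tau$, (A.1) is an equality for every $t$. Indeed, for $t\ge s$ both sides vanish, and for $t<s$ all the trimmed mass lies in $\{D>t\}$. So (3) holds, and this $\tau$ attains the infimum, which is at most $s$. □

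**Proof of Lemma 2.** The function $\|Qx-b\|^2$ is continuous in $(Q,b,x)$. By (F1), $P_n(D_{h_n}>t)\to P(D_h>t)$ for all $t$ outside a countable set. Choose $T>0$ outside that set with $P(D_h>T)<\alpha$. For large $n$ we have $P_n(D_{h_n}>T)<\alpha_n$, so the integrands in (3) vanish on $[T,\infty)$, as does the limiting one. On $[0,T]$ they are bounded by one and converge almost everywhere. The bounded convergence theorem gives the result. □

**Proof of Lemma 3.** Write $h_n=(Q_n,b_n)$. Choose $\varepsilon>0$ and an open ball $B=\{\|x\|<R\}$ with $P(B)>\alpha+\varepsilon$. By (F2), $P_n(B)>\alpha_n+\varepsilon$ for large $n$. On $B$ we have $\|Q_nx-b_n\|\ge\|b_n\|-R$, so the integrand in (3) is at least $\varepsilon$ for $0\le t<(\|b_n\|-R)_+^2$. Therefore

$$
V_{\alpha_n}(h_n,P_n)\ge\varepsilon\,(\|b_n\|-R)_+^2
$$

for large $n$. Thus $\{b_n\}$ is bounded, and $\{h_n\}$ has a convergent subsequence. □

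**Proof of Theorem 1.** Take $h_n$ with $V_\alpha(h_n,P)\to V_\alpha(P)$, which is finite by Lemma 1. By Lemma 3, a subsequence converges to some $h_0$. By Lemma 2, $V_\alpha(h_0,P)=V_\alpha(P)$. Lemma 1 supplies $\tau_0$. □

**Proof of Corollary 1.** Write $D=D_{h_0}$, and let $\tau$ be the multiple of $\tau_0$ with integral $1-\alpha$. By optimality, (A.1) is an equality for almost every $t$, and hence for every $t\ge 0$, since both sides are right-continuous. At $t=s$ this gives $\tau=0$ a.e. on $\{D>s\}$. At $t<s$ it gives $\int_{\{D>t\}}(1-\tau)\,dP=\alpha$, so $\tau=1$ a.e. on $\{D\le t\}$. Letting $t\uparrow s$ gives $\tau=1$ a.e. on $\{D<s\}$. Both properties pass to $\tau_0$, which is a multiple of $\tau$ satisfying $\tau\le\tau_0\le1$. As $\{D=s\}$ has Lebesgue measure zero, (a) follows.

For (b), $h_0$ minimizes $\int\tau_0D_h\,dP$ over $h$, and this is the defining property of an ordinary principal component subspace. □

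**Proof of Theorem 2.** Fix $h_0\in H_\alpha(P)$, using Theorem 1. By the optimality of $h_n$ and Lemma 2,

$$
V_{\alpha_n}(h_n,P_n)\le V_{\alpha_n}(h_0,P_n)\longrightarrow V_\alpha(P).
$$

By Lemma 3, every subsequence has a further subsequence along which $h_n$ converges to some $h$. Along it, Lemma 2 gives

$$
V_\alpha(P)\le V_\alpha(h,P)=\lim V_{\alpha_n}(h_n,P_n)\le V_\alpha(P).
$$

So $h\in H_\alpha(P)$, and $V_{\alpha_n}(P_n)\to V_\alpha(P)$ along this further subsequence. This proves (b). Since the first subsequence was arbitrary, it also proves (a) and (c). □

**Proof of Theorem 3.** By (F3), $P_n^\omega\to P$ for almost every $\omega$. Apply Theorem 2 to each such $\omega$. □

**Proof of Theorem 4.** Translate so that $\mu=0$, let $X\sim P$, and put $q=p-d$. Fix $h=(Q,b)$. Choose an orthonormal basis $u_1,\dots,u_q$ of the range of $Q$ such that $u_i'\Sigma u_j=\nu_j\delta_{ij}$, with $\nu_1\ge\dots\ge\nu_q$.

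We use the Poincaré separation theorem (Horn and Johnson, 2013, Section 4.3): if $U$ is a $p\times q$ matrix with orthonormal columns, the $j$th largest eigenvalue of $U'\Sigma U$ is at least $\lambda_{p-q+j}$. It gives $\nu_j\ge\lambda_{d+j}$.

The vectors $\Sigma^{1/2}u_j/\sqrt{\nu_j}$ are orthonormal. Complete them to an orthonormal basis of $\mathbb R^p$, and let $Z$ be the coordinate vector of $\Sigma^{-1/2}X$ in that basis. Then $Z$ has density $g(\|z\|^2)$, and $u_j'X=\sqrt{\nu_j}\,Z_j$. Hence

$$
D_h(X)=\sum_{j\le q}\nu_j(Z_j-a_j)^2,\qquad a_j=u_j'b/\sqrt{\nu_j}.
$$

For $h=h_0$ we have $a_j=0$ and $\nu_j=\lambda_{d+j}$. We claim that, for every $t>0$,

$$
\mathbb P\Big(\sum_{j\le q}\nu_j(Z_j-a_j)^2\le t\Big)\le \mathbb P\Big(\sum_{j\le q}\nu_jZ_j^2\le t\Big)\le \mathbb P\Big(\sum_{j\le q}\lambda_{d+j}Z_j^2\le t\Big), \tag{A.2}
$$

and that at least one inequality is strict if $h\ne h_0$.

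*1. The first inequality.* Fix all coordinates except $z_j$. The section of the first event is empty or is an interval centred at $a_j$, whose length does not depend on $a_j$. This length is positive on a nonempty open set of values of the other coordinates. The density is even in $z_j$ and strictly decreasing in $|z_j|$, so moving the centre of such an interval from $a_j\ne0$ to $0$ strictly increases its mass. Apply Fubini's theorem, and do this for $j=1,\dots,q$ in turn. The first inequality follows, and it is strict unless $b=0$.

*2. The second inequality.* This is an inclusion of events. If some $\nu_j>\lambda_{d+j}$, their difference contains a nonempty open set, and the inequality is strict because $g>0$.

*3. The case of equality.* Suppose that $b=0$ and $\nu_j=\lambda_{d+j}$ for all $j$. The numbers $w_i=\|Qv_i\|^2$ lie in $[0,1]$ and add up to $q$, and $\sum_j\nu_j=\operatorname{trace}(Q\Sigma)=\sum_i\lambda_iw_i$. Thus

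$$
0=\sum_{j\le q}\nu_j-\sum_{i>d}\lambda_i=\sum_{i\le d}(\lambda_i-\lambda_{d+1})w_i+\sum_{i>d}(\lambda_{d+1}-\lambda_i)(1-w_i).
$$

All terms on the right are nonnegative, and $\lambda_d>\lambda_{d+1}$. So $Qv_i=0$ for $i\le d$, which means $h=h_0$. The claim is proved.

For $h\ne h_0$, (A.2) now gives $P(D_h>t)>P(D_{h_0}>t)$ for every $t>0$. The right side exceeds $\alpha$ for small $t$, because $P(D_{h_0}>0)=1$. By (3), $V_\alpha(h,P)>V_\alpha(h_0,P)$.

Finally, when second moments exist, $P$ has mean $\mu$ and its covariance matrix is a positive multiple of $\Sigma$. This gives the last assertion. □

## References

Acerbi, C. and Tasche, D. (2002), "On the coherence of expected shortfall", *J. Banking Finance*, 26, 1487–1503.

Anderson, T.W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.*, 6, 170–176.

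Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd ed., New York: Wiley.

Boente, G., Salibián-Barrera, M. and Tyler, D.E. (2014), "A characterization of elliptical distributions and some optimality properties of principal components for functional data", *J. Multivariate Anal.*, 131, 254–264.

Brécheteau, C., Fischer, A. and Levrard, C. (2021), "Robust Bregman clustering", *Ann. Statist.*, 49, 1679–1701.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011), "Geometric inference for probability measures", *Found. Comput. Math.*, 11, 733–751.

[C] Croux, C., García-Escudero, L.A., Gordaliza, A., Ruwet, C. and San Martín, R. (2017), "Robust principal component analysis based on trimming around affine subspaces", *Statist. Sinica*, 27, 1437–1459. Preprint: uvadoc.uva.es/handle/10324/18091.

Cuesta-Albertos, J.A., Gordaliza, A. and Matrán, C. (1997), "Trimmed $k$-means: An attempt to robustify quantizers", *Ann. Statist.*, 25, 553–576.

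Dudley, R.M. (2002), *Real Analysis and Probability*, Cambridge University Press.

Gordaliza, A. (1991), "Best approximations to random variables based on trimming procedures", *J. Approx. Theory*, 64, 162–180.

Horn, R.A. and Johnson, C.R. (2013), *Matrix Analysis*, 2nd ed., Cambridge University Press.

Huber, P.J. (1981), *Robust Statistics*, New York: Wiley.

Maronna, R. (2005), "Principal components and orthogonal regression based on robust scales", *Technometrics*, 47, 264–273.

Maurer, A., Parletta, D.A., Paudice, A. and Pontil, M. (2021), "Robust unsupervised learning via L-statistic minimization", *Proc. 38th International Conference on Machine Learning*; arXiv:2012.07399.

Rousseeuw, P.J. (1984), "Least median of squares regression", *J. Amer. Statist. Assoc.*, 79, 871–880.

Trapote-Reglero, L., García-Escudero, L.A. and Mayo-Íscar, A. (2026), "Extending TCLUST to higher dimensions", arXiv:2606.03750.

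You, Y. and Liu, J. (2026), "Robustness quantification of tail-trimming effects for interval CVaR based nonlinear regression", arXiv:2601.11420.
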